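# SPATIAL CONDITIONAL QUANTILES: A SHARP THREE-GAP BOUND FOR FLAT KERNEL ESTIMATES

Claude

*Autonomous unpublished manuscript*

We ask how much spatial dependence can reduce the error of a kernel conditional quantile estimate, for the polynomially mixing functional random fields studied by Dabo-Niang, Kaid and Laksaci. The mixing exponent and the sequence of local dependence exponents determine a number $\kappa$. Suppose that $\kappa$ is finite, the small ball function is continuous and the kernel weights are asymptotically constant. Then the smallest asymptotic variance factor is the product of three Farey gaps of the quantile level. The lower bound holds for every field in the class, and it is attained. Under further conditions on kernels and bandwidths, we find the best exponent of the stochastic error in two cases where the independent rate can be beaten: almost every level when the local dependence exponents grow slowly, and rational levels with denominator in $(\kappa/2,\kappa]$.

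*AMS 2020 Subject Classification:* 62M30, 62G08, 62G20, 60G60, 11B57.

*Key words:* conditional quantile, mixing random field, local dependence, lower bound, Farey fractions.

## 1. INTRODUCTION

Kernel estimates computed from weakly dependent data usually have the same asymptotic variance as under independence. Results of this kind are due to Robinson [15] for time series, Tran [18] for random fields, Masry [12] for functional covariates, and Hallin *et al.* [6] for spatial conditional quantiles.

Dabo-Niang, Kaid and Laksaci [4] treat the conditional quantile of level $\alpha$ for a field with a functional covariate. With $n$ sites and small ball probability $\phi$, they state an $L^p$ bound with stochastic term $(n\phi)^{-1/2}$ and a normal limit with variance factor $\alpha(1-\alpha)$. Their local dependence condition has a distinctive form. At every order $l$, it asks that $l$ covariates fall together in the small ball with probability $O(\phi^{1+v_l})$, where the exponents $v_l>0$ may be small.

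Several earlier works address situations in which dependence does affect the variance. Johannes and Subba Rao [9] give upper bounds for kernel risks under pairwise conditions. Drees and Rootzén [5] prove limit theorems for clusters of rare events in absolutely regular sequences, and we borrow their view of the local sample as a union of clusters. Avramidis and Wilson [2] reduce the variance of simulated quantiles by inducing negative correlation. Noonan [14] describes the variance of sample thresholds for independent clusters, negative correlation included. The effect of integer constraints and neutral clusters on fluctuations is familiar in statistical mechanics [1], [11]. We know of no earlier determination of the least error of a kernel quantile estimate over a class defined by mixing and local dependence conditions.

Our purpose is to determine that least error. We identify the largest cluster size $\kappa$ that the conditions of [4] allow. For finite $\kappa$ and asymptotically constant weights, the sharp variance factor is
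$$V_\kappa(\alpha)=g_1g_2(g_1+g_2),$$
where $g_1,g_2$ are the errors of the two Farey approximations of order $\kappa$ to $\alpha$. It equals $\alpha(1-\alpha)$ only when $\kappa=1$, and it vanishes exactly at fractions with denominator at most $\kappa$. The lower bound assumes neither a cluster model nor the existence of a limit law. We then obtain the best rate exponents in the two cases named in the abstract. All results concern the kernel estimate with deterministic bandwidths, at one point and one level.

Section 2 describes the model and Section 3 the hypotheses. Section 4 states the theorems and reduces them to four lemmas, which are proved in Section 5.

## 2. THE MODEL

Let $(\mathcal F,d)$ be a semi-metric space, equipped with a standard Borel structure for which $d$ is measurable. A strictly stationary field $Z_{\mathbf i}=(X_{\mathbf i},Y_{\mathbf i})\in\mathcal F\times\mathbb R$, $\mathbf i\in\mathbb Z^N$, is observed on a rectangle $I$ with $n$ sites. Limits are taken as $n\to\infty$, with bounded ratios between the sides of $I$. Distances between sites refer to the maximum norm; the Euclidean norm would give the same class of fields.

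We fix $x\in\mathcal F$, $\alpha\in(0,1)$ and the marginal law of $(X,Y)$. Let $F^z$ and $f^z$ be the distribution function and density of $Y$ given $X=z$, and let $F^x(q)=\alpha$. Put
$$K_{\mathbf i}=K_1\Big(\frac{d(x,X_{\mathbf i})}{a_n}\Big),\qquad H_{\mathbf i}(y)=K_2\Big(\frac{y-Y_{\mathbf i}}{b_n}\Big).$$
We allow $b_n=0$, which means $H_{\mathbf i}(y)=1\{Y_{\mathbf i}\le y\}$. The estimate is
$$\widehat q=\inf\Big\{y:\ \sum_{\mathbf i\in I}K_{\mathbf i}H_{\mathbf i}(y)\ge\alpha\sum_{\mathbf i\in I}K_{\mathbf i}\Big\},$$
with $\widehat q=0$ if all the weights vanish. Finally, let
$$\phi_x(r)=P(d(x,X)\le r),\qquad \phi=\phi_x(a_n),\qquad \nu_n=n(EK_{\mathbf 0})^2/EK_{\mathbf 0}^2 .$$
The normalization $\nu_n$ is the one used in the proof of Theorem 2 of [4].

## 3. HYPOTHESES

The letters $c,C$ stand for positive constants that may change from line to line, and $\mathcal N$ is a standard normal variable. Hypotheses $H_1$–$H_3$ below are assumed throughout.

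### 3.1. Nonparametric model conditions

$H_1$: The function $\phi_x$ is continuous, $\phi_x(0)=0$, and $\phi_x(r)>0$ for $r>0$. The map $(z,y)\mapsto f^z(y)$ is bounded and is continuous at $(x,q)$, with $f:=f^x(q)>0$. For some $\beta_1>0$ and all $z$ near $x$, $|F^z(q)-\alpha|\le Cd(x,z)^{\beta_1}$.

$H_2$: We have $c1_{[0,1]}\le K_1\le C1_{[0,1]}$. The function $K_2$ is a continuous distribution function with $\int|t|^{\beta_2}dK_2(t)<\infty$ for some $\beta_2\in(0,1]$.

Thus $\nu_n\asymp n\phi$. We write $B_n=a_n^{\beta_1}+b_n^{\beta_2}$, and call the weights *flat* if $\nu_n\sim n\phi$.

The uniform kernel is flat. So is every kernel in $H_2$ with a left limit at $1$, provided $\phi_x(tr)/\phi_x(r)\to0$ as $r\to0$ for each $t<1$. This is the usual infinite-dimensional situation. It holds, for example, for Brownian motion in the supremum norm at $x=0$.

### 3.2. Dependency conditions

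Fix $\delta>5N$ and an increasing sequence $(v_l)_{l\ge2}$ with $0<v_l\le l-1$. Let $\mathcal D$ be the class of stationary fields with the given marginal law that satisfy the next two conditions.

#### 3.2.1. *Local dependence condition*

For $\mathbf i\ne\mathbf j$, the pair $(Y_{\mathbf i},Y_{\mathbf j})$ has a bounded conditional density given $(X_{\mathbf i},X_{\mathbf j})$. For each $l\ge2$ and all $r>0$,
$$p_l(r):=\sup_{\mathbf i_1,\dots,\mathbf i_l\ \mathrm{distinct}}P\Big(\max_{j\le l}d(x,X_{\mathbf i_j})\le r\Big)\le C_l\,\phi_x(r)^{1+v_l}.\tag{1}$$

#### 3.2.2. *Mixing condition*

There is a nonincreasing function $\varphi$ with $\sum_{t\ge1}t^\delta\varphi(t)<\infty$ such that
$$|P(A\cap A')-P(A)P(A')|\le\min(|E|,|E'|)\,\varphi(\operatorname{dist}(E,E'))\tag{2}$$
whenever $A$ and $A'$ are determined by the $Z_{\mathbf i}$ on finite sets $E$ and $E'$, respectively. Put
$$\gamma=N/(\delta+1)<1/5 .$$
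Monotonicity gives $\varphi(t)=o(t^{-N/\gamma})$. The bandwidths satisfy

$H_3$: $a_n\to0$, $b_n\to0$, and $n\phi\ge n^{5\gamma}$ for large $n$.

*Remark 1.* These dependence conditions are (2), (3), (4) and (6) of [4], with constants independent of the rectangle and with mixing imposed on the pairs $Z_{\mathbf i}$. Hypothesis $H_5$ of [4] implies both $\delta>5N$ and our lower bound on $n\phi$. The standard Borel structure and the absence of atoms of $d(x,X)$ are added here.

## 4. MAIN RESULTS

### 4.1. The smallest asymptotic variance

For integers $k,l\ge2$, put
$$\lambda_{k,l}=\frac{1+v_l-\lceil l/k\rceil}{l-\lceil l/k\rceil},\qquad \lambda_{\infty,l}=\frac{v_l}{l-1}.$$
For $2\le k\le\infty$, let $\lambda_k=\sup_l\lambda_{k,l}$. These numbers are nondecreasing in $k$, and $v_2\le\lambda_k\le1$. Define
$$\kappa=\sup\{k\in\mathbb N,\ k\ge2:\ \lambda_{k,l}<\gamma\text{ for all }l\ge2\},$$
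with $\kappa=1$ if the set is empty. For example:

- $\kappa=1$ if $v_2\ge\gamma$;
- $\kappa=2$ if $v_2<\gamma$, $v_3\ge2\gamma$ and $\sup_lv_l\le1$;
- $\kappa=\infty$ if $v_l=v(l-1)$ with $v<\gamma$.

For an integer $k\ge1$, let $j_1/k_1\le\alpha<j_2/k_2$ be consecutive reduced fractions among those with denominator at most $k$. Put
$$g_1=k_1\alpha-j_1,\qquad g_2=j_2-k_2\alpha,\qquad V_k(\alpha)=g_1g_2(g_1+g_2).$$
By [7, Chapter III], $k_1j_2-k_2j_1=1$ and $k_1+k_2>k$. Hence
$$k_1g_2+k_2g_1=1,\tag{3}$$
and $V_k(\alpha)\le1/(k_1k_2)\le1/k$. The first two values are
$$V_1(\alpha)=\alpha(1-\alpha),\qquad V_2(\alpha)=\alpha(1-\alpha)|1-2\alpha|.$$
For irrational $\alpha$, the three factors of $V_k$ are the lengths that appear in the three-gap theorem [16].

**THEOREM 1.** (i) *Let $\kappa<\infty$, and suppose that the weights are flat or that $\kappa=1$. For every field in $\mathcal D$, every deterministic sequence $y_n\to q$ and every $t>0$,*
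$$\limsup P\big(f\sqrt{\nu_n}\,|\widehat q-y_n|<t\big)\le P\big(\sqrt{V_\kappa(\alpha)}\,|\mathcal N|<t\big).$$

(ii) *For every finite $k\le\kappa$ there is a field in $\mathcal D$, not depending on the kernels or bandwidths, such that*
$$f\sqrt{\nu_n}\,(\widehat q-q_n)\to\sqrt{V_k(\alpha)}\,\mathcal N\quad\text{in distribution},$$
*where $q_n=q+O(B_n)$ is deterministic.*

Call a site *active* if $d(x,X_{\mathbf i})\le a_n$, and let $A_{\mathbf i}$ be the indicator of this event. Put
$$w_{\mathbf i}=\frac{\phi K_{\mathbf i}}{EK_{\mathbf 0}},\qquad \xi_{\mathbf i}=w_{\mathbf i}(H_{\mathbf i}(y)-\alpha),\qquad \xi^\circ_{\mathbf i}=A_{\mathbf i}(1\{Y_{\mathbf i}\le y\}-\alpha),$$
$$S(y)=\sum_{\mathbf i\in I}\xi_{\mathbf i},\qquad \Sigma^2=nEw_{\mathbf 0}^2=(n\phi)^2/\nu_n .$$
The function $S$ is nondecreasing, and
$$\{S(y)>0\}\subset\{\widehat q\le y\}\subset\{S(y)\ge0\}.\tag{4}$$
Consequently, with $D=S(y_n+h)-S(y_n-h)$,
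$$P(|\widehat q-y_n|<h)\le P\big(0\le S(y_n+h)\le D\big).\tag{5}$$

Since $H_{\mathbf i}(y)=\int1\{Y_{\mathbf i}\le y-b_nt\}\,dK_2(t)$ and the conditional densities are bounded,
$$E\big(|H_{\mathbf i}(y)-1\{Y_{\mathbf i}\le y\}|\ \big|\ X_{\mathbf i}\big)\le Cb_n^{\beta_2}.\tag{6}$$
Flatness means $E(w_{\mathbf 0}-A_{\mathbf 0})^2=o(\phi)$. For flat weights, therefore,
$$\sup_yE|\xi_{\mathbf 0}-\xi^\circ_{\mathbf 0}|=o(\phi).\tag{7}$$
Write $ES(y)=n\phi(F_n(y)-\alpha)$. The distribution function $F_n$ has density $f_n(y)=\phi^{-1}E[w_{\mathbf 0}\int f^{X_{\mathbf 0}}(y-b_nt)\,dK_2(t)]$. By $H_1$ and (6),
$$f_n\le C,\qquad f_n(y_n)\to f\ \text{ whenever }y_n\to q,\qquad F_n(q)=\alpha+O(B_n).\tag{8}$$

Let $R=\lceil\phi^{-1/(2N)}\rceil$, which is $o(n^{1/N})$. An *island* is a nonempty set $\mathcal C$ of active sites that has diameter at most $R$ and lies at distance greater than $R$ from all other active sites. Its *charge* is $Q(\mathcal C)=\sum_{\mathbf i\in\mathcal C\cap I}\xi_{\mathbf i}$. We define $Q^\circ(\mathcal C)$ in the same way from $\xi^\circ$.

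The lower bounds rest on three lemmas. The first bounds the size of most islands, the second bounds their charges, and the third shows that the rest of the field cannot cancel these charges.

**LEMMA 1.** *Consider any field in $\mathcal D$. Given that $\mathbf 0$ is active, each of the following events has probability tending to one.*

(a) *The site $\mathbf 0$ belongs to an island with at most $\kappa$ sites.*

(b) *This island has at most $\phi^{-(\gamma-\lambda_\infty)-\varepsilon}$ sites, provided $\lambda_\infty<\gamma$ and $\varepsilon>0$.*

(c) *Fewer than $k$ active sites lie within distance $\phi^{-\lambda/N}$ of $\mathbf 0$, provided $2\le k<\infty$ and $0<\lambda<\lambda_k$.*

**LEMMA 2.** *For each $k\ge1$ there is a real $\mu$ such that, for all integers $j$ and $1\le m\le k$,*
$$(j-m\alpha)^2\ge V_k(\alpha)\,m+\mu\,(j-m\alpha).$$

**LEMMA 3.** *Consider any field in $\mathcal D$, and let $y$, $J\subset I$ and $\bar Q>0$ be deterministic and depend on $n$. Select islands by a rule that depends only on the sites and data of the island itself. Suppose every selected island satisfies $\emptyset\ne\mathcal C\cap I\subset J$ and $|Q(\mathcal C)|\le\bar Q$. Put $s^2=E\sum_{\mathrm{selected}}Q(\mathcal C)^2$. If*
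$$\bar Q=o(s)\qquad\text{and}\qquad\bar Q\,|J|\,\phi^{3/2}=o(s^2),$$
*then, for each $t>0$,*
$$\limsup\ \sup_{z\in\mathbb R}P(|S(y)-z|\le ts)\le P(|\mathcal N|\le t).$$

The examples all come from one construction. Put $L_0(u)=\lceil u^{-\gamma/N}/\log(1/u)\rceil$. A *scheme* assigns measurably, to each small $u>0$, positive integers $k(u),L(u)$ and a law for a pair of integers $0\le M_-\le M$. We write $E_u$ for expectation under this law and require the following.

- (S1) $L$ is nonincreasing, $L\le L_0$ and $k\le L^N$.
- (S2) $ck(u)\le M\le k(u)$, $|M_--\alpha M|\le1$ and $E_u(M_--\alpha M)=0$.
- (S3) With $\bar k=\sup_uk(u)$, either $\bar k=1$, or $k(u)/L(u)^N=O(u^{\lambda_{\bar k,l}})$ for each $l\ge2$.

A cluster will occupy $M$ sites in a cube of side $L(u)$, and $M_-$ of its responses will lie below their conditional $\alpha$-quantiles. Put $\sigma^2(u)=E_u(M_--\alpha M)^2/E_uM$.

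**LEMMA 4.** *Every scheme yields a field in $\mathcal D$, not depending on the kernels or bandwidths, with the following properties.*

(a) *For some $u_n\asymp\phi$, and with $e_n=\phi^{-1}\int_0^{u_n}\big(\sigma^2(u)+n^{-1/N}L(u)\big)du$,*
$$\widehat q-q=O_P\Big(B_n+\sqrt{e_n/(n\phi)}+1/(n\phi)\Big).$$

(b) *If $k(u)$ and the law of $(M,M_-)$ do not depend on $u$, then $f\sqrt{\nu_n}(\widehat q-q_n)\to\sigma\mathcal N$ in distribution, for some deterministic $q_n=q+O(B_n)$.*

*Proof of Theorem 1.* (i) We may suppose $V:=V_\kappa(\alpha)>0$. Put $h=t/(f\sqrt{\nu_n})$ and $y=y_n+h$. Select all islands contained in $I$ that have at most $\kappa$ sites. By Lemma 1(a), the expected number of active sites of $I$ outside these islands is $o(n\phi)$.

For flat weights, (7) and (8) give $E\xi^\circ_{\mathbf 0}=o(\phi)$. Each $Q^\circ(\mathcal C)$ has the form $j-|\mathcal C|\alpha$, and the selected charges are bounded. Summing over selected islands, we obtain from (7) and Lemma 2
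$$s^2=E\sum (Q^\circ)^2+o(n\phi)\ge V\,E\sum|\mathcal C|+\mu\,E\sum Q^\circ+o(n\phi)=Vn\phi+o(n\phi).$$
For $\kappa=1$ and arbitrary weights, $H_1$ and (6) give
$$s^2=nE\xi_{\mathbf 0}^2+o(n\phi)=\alpha(1-\alpha)\Sigma^2+o(n\phi).$$
In both cases $s^2\ge(V-o(1))\Sigma^2$, and Lemma 3 applies with $J=I$ and $\bar Q=C$.

By (8), $ED\sim2t\Sigma$. The summands of $D$ are bounded and nonnegative, with mean $\asymp\sqrt{n\phi}/n$. The variance bound (10) of the Appendix gives $\operatorname{Var}D\le Cn^\gamma\sqrt{n\phi}=o(\Sigma^2)$. For $t'>t$, (5) and Lemma 3 now yield
$$\limsup P(|\widehat q-y_n|<h)\le\limsup P\big(|S(y)-t'\Sigma|\le t'\Sigma\big)\le P(\sqrt V|\mathcal N|\le t').$$
Let $t'\downarrow t$.

(ii) Take $k(u)=k$ and $L=L_0$. Let $(M,M_-)$ equal $(k_1,j_1)$ with probability $g_2/(g_1+g_2)$, and $(k_2,j_2)$ otherwise. Then $M_--\alpha M$ has mean zero and second moment $g_1g_2$. By (3), $EM=1/(g_1+g_2)$, so $\sigma^2=V_k(\alpha)$. Condition (S3) holds because $k=1$ or $\lambda_{k,l}<\gamma$ for every $l$. Apply Lemma 4(b). ∎

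Integrating the tail bound of part (i) and using Fatou's lemma gives a bound on the risk considered in [4].

**COROLLARY 1.** *Under the conditions of Theorem* 1(i)*, every field in $\mathcal D$ satisfies, for all $p\ge1$,*
$$\liminf f\sqrt{\nu_n}\,\|\widehat q-q\|_p\ge\sqrt{V_\kappa(\alpha)}\,\|\mathcal N\|_p .$$

*Remark 2.* Since $V_2<V_1$, the factor $\alpha(1-\alpha)$ is a lower bound for the whole class exactly when $\kappa=1$. This equivalence holds for every kernel in $H_2$.

In particular, Theorem 2 of [4] fails under its stated hypotheses when $\kappa\ge2$. To see this, apply Theorem 1(ii) with $k=2$ to a marginal law in which $Y$ is standard normal and independent of $X$. The proof of Lemma 4 of [4] uses $v_2>1$, whereas the local dependence condition there forces $v_2\le1$.

### 4.2. The best rates of convergence

For $\kappa=\infty$, Theorem 1 shows that the variance factor can be arbitrarily small. When $\lambda_\infty<\gamma$, one can gain a power of $\phi$. We consider levels such that
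$$\operatorname{dist}(m\alpha,\mathbb Z)\ge c_\varepsilon m^{-1-\varepsilon}\quad\text{for all }m\ge1\text{ and }\varepsilon>0.\tag{9}$$
By the Borel–Cantelli lemma, almost every $\alpha$ has this property.

**THEOREM 2.** *Suppose that $\zeta:=\gamma-\lambda_\infty>0$ and that* (9) *holds. Put $r_n=(n\phi)^{-1/2}\phi^{3\zeta/2}$.*

(i) *If $K_1=1_{[0,1]}$ and $b_n^{\beta_2}=O((n\phi)^{-1/2})$, then for every field in $\mathcal D$ and every $\varepsilon>0$,*
$$\sup_{y\in\mathbb R}P(|\widehat q-y|<\phi^\varepsilon r_n)\to0 .$$

(ii) *There is a field in $\mathcal D$ such that $\widehat q-q=O_P(B_n+\phi^{-\varepsilon}r_n)$ for every $\varepsilon>0$, whenever $n\phi^{(3N+1)\gamma}\ge1$.*

The last condition follows from $H_3$ when $N\le6$, because $\gamma(1-5\gamma)\le1/20$.

At a rational level a cluster can have charge zero. The clusters cut by the boundary of $I$ then determine the best rate.

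**THEOREM 3.** *Let $\alpha$ be rational, with reduced denominator $k\le\kappa$. Put*
$$r_n=(n\phi)^{-1/2}(n\phi^{\lambda_k})^{-1/(2N)}+(n\phi)^{-1}.$$

(i) *Suppose that $\kappa<2k$, that the weights are flat, and that either $b_n\equiv0$ or $n\phi\ge n^{1/N}$ for large $n$. Then for every field in $\mathcal D$ and every $\varepsilon>0$,*
$$\sup_{y\in\mathbb R}P(|\widehat q-y|<\phi^\varepsilon r_n)\to0 .$$

(ii) *There is a field in $\mathcal D$ such that $\widehat q-q=O_P(B_n+r_n)$.*

For both lower bounds, take an arbitrary sequence $y_n$, and put $h=\phi^\varepsilon r_n$ and $y=y_n+h$. It suffices to find a selection that satisfies the conditions of Lemma 3 and has $n\phi h=o(s)$. Indeed, (8) then gives $ED=o(s)$. By (5) and Markov's inequality, $\limsup P(|\widehat q-y_n|<h)\le P(|\mathcal N|\le t)$ for every $t>0$.

*Proof of Theorem 2.* By $H_3$, $(n\phi)^{-1/2}\le n^{-5\gamma/2}\le\phi^{5\gamma/2}$.

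(i) Choose $\eta>0$ with $3\eta<\varepsilon$ and $\zeta+2\eta<\gamma$. Put $\Lambda=\phi^{-\zeta-\eta}$ and $\theta=\phi^{\zeta+2\eta}$. Consider the islands contained in $I$ that have at most $\Lambda$ sites. By Lemma 1(b), they cover $(1-o(1))n\phi$ sites in expectation. By (9), each has $|Q^\circ|\ge\theta$ for large $n$.

Those with $|Q|\le\theta/2$ satisfy $\sum_{\mathcal C}|\xi_{\mathbf i}-\xi^\circ_{\mathbf i}|\ge\theta/2$. By (6), the expected number of sites they cover is at most
$$C(\Lambda/\theta)\,n\phi\,b_n^{\beta_2}\le Cn\phi\,\phi^{-2\gamma+5\gamma/2}=o(n\phi).$$
So the expected number of the remaining islands is at least $n\phi/(2\Lambda)$, and their charges satisfy $\theta/2<|Q|\le\Lambda$.

Divide this range into $O(\log(1/\phi))$ dyadic intervals. Select the islands whose $|Q|$ lies in the interval $(\bar Q/2,\bar Q]$ with the largest expected count. Then $\bar Q\ge\theta$ and
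$$s^2\ge\frac{c\,\bar Q^2n\phi}{\Lambda\log(1/\phi)}.$$
It follows that $\bar Q^2/s^2\le Cn^{-4\gamma}\log n$ and $\bar Qn\phi^{3/2}/s^2\le C\phi^{1/2-2\gamma}\log(1/\phi)$. Both tend to zero, so Lemma 3 applies with $J=I$. Finally, $s\ge n\phi\,r_n\phi^{3\eta}$ for large $n$, whence $n\phi h=o(s)$.

(ii) Take $L=L_0$ and $k=k(u)=\lceil u^{-\zeta}\log^{-N}(1/u)\rceil$. Then $k/L^N=O(u^{\lambda_\infty})$, which gives (S3).

For the Farey neighbours of order $k$, (3) gives $g_1\le1/k_2$ and $g_2\le1/k_1$. By (9), $k_2\le C_\varepsilon k_1^{1+\varepsilon}$ and $k_1\le C_\varepsilon k_2^{1+\varepsilon}$ for every $\varepsilon>0$. As $k_1+k_2>k$, both denominators are $k^{1-o(1)}$.

Multiply each pair $(k_i,j_i)$ by $\lfloor k/k_i\rfloor$. This gives two values of $(M,M_-)$ with $k/2\le M\le k$. The corresponding values of $M_--\alpha M$ have opposite signs and modulus at most $k^{-1+o(1)}$. Choose their probabilities so that the mean is zero. Then $\sigma^2(u)\le u^{3\zeta-o(1)}$, and
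$$e_n\le\phi^{3\zeta-o(1)}+C(n\phi^\gamma)^{-1/N}\le\phi^{3\zeta-o(1)}+C\phi^{3\gamma}.$$
Since also $1/(n\phi)\le r_n$, Lemma 4(a) completes the proof. ∎

*Proof of Theorem 3.* Note that $0<\lambda_k\le\gamma$.

(i) We may suppose $\varepsilon<\lambda_k$. Put $\rho=\phi^{-(\lambda_k-\varepsilon)/N}$ and $m_n=n^{1-1/N}\rho\,\phi$. Then $\rho\to\infty$, $\rho\le R$ and $(n\phi h)^2\le2\phi^\varepsilon(m_n+1)$. By passing to subsequences, we may assume that $m_n$ is bounded or tends to infinity.

If $m_n$ is bounded, then $n\phi<n^{1/N}$ eventually, so $b_n\equiv0$. By (10), $I$ contains an active site with probability tending to one. In that case $\widehat q$ is the response at such a site. Hence $P(|\widehat q-y_n|<h)\le Cn\phi h+o(1)\to0$.

Suppose now that $m_n\to\infty$. Call an island *regular* if

- it has at most $\kappa$ sites;
- $\sum_{\mathbf i\in\mathcal C}|\xi_{\mathbf i}-\xi^\circ_{\mathbf i}|\le1/(2k)$;
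- it has fewer than $k$ sites, or diameter greater than $\rho$.

By stationarity and (7), the probability that $\mathbf 0$ lies in an island with the first property but not the second is at most $2k\kappa E|\xi_{\mathbf 0}-\xi^\circ_{\mathbf 0}|=o(\phi)$. With Lemma 1(a) and (c), this shows that $\mathbf 0$ lies in a regular island with probability $(1-o(1))\phi$. By stationarity again, it is the lexicographically first site of a regular island with probability at least $c\phi$.

Let $J$ consist of the sites of $I$ within distance $3R$ of its complement. Select the regular islands for which $\mathcal C\cap I\subset J$ and $1\le|\mathcal C\cap I|<k$.

Every regular island has at least $c\rho n^{1-1/N}$ translates in such a position. If $|\mathcal C|<k$, every translate contained in $J$ qualifies. Otherwise some coordinate projection of $\mathcal C$ has a gap longer than $\rho/\kappa$. This gap splits $\mathcal C$ into two nonempty parts, and one of them has fewer than $k$ sites because $\kappa<2k$. Place that part inside $I$, with a face of $I$ in the gap. There are at least $\rho/\kappa$ choices for that coordinate and $cn^{1-1/N}$ for the others.

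The expected number of selected islands is therefore at least $cm_n$. Each has $|Q^\circ|\ge1/k$, hence $|Q|\ge1/(2k)$, and so $s^2\ge cm_n$. Moreover,
$$|J|\phi^{3/2}\le Cm_nR\phi^{1/2}/\rho=o(m_n).$$
Lemma 3 applies with $\bar Q=C$, and $n\phi h=o(s)$.

(ii) Take $k(u)=k$ and $(M,M_-)=(k,k\alpha)$. Let $L(u)=\lceil u^{-\lambda_k/N}\rceil$ if $\lambda_k<\gamma$, and $L=L_0$ if $\lambda_k=\gamma$. In both cases (S3) holds, since $\lambda_{k,l}\le\lambda_k$ and $\lambda_{k,l}<\gamma$ for each $l$. Here $\sigma=0$ and $e_n\le C(n\phi^{\lambda_k})^{-1/N}$. Apply Lemma 4(a). ∎

*Remark 3.* We have not determined the best constant for non-flat weights when $2\le\kappa<\infty$. Nor have we determined the best rate outside the cases above, in particular at rational levels with $\kappa\ge2k$. The upper bounds hold in probability or in distribution, and no moment of $Y$ is assumed.

## 5. APPENDIX

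We first recall three tools.

The first is Ibragimov's covariance inequality [8]. For bounded variables $U,U'$ determined on $E,E'$, it bounds $|\operatorname{Cov}(U,U')|$ by $C\|U\|_\infty\|U'\|_\infty$ times the right side of (2). In particular, if $\eta_{\mathbf i}$ is a function of $Z_{\mathbf i}$ with $|\eta_{\mathbf i}|\le1$ and $E|\eta_{\mathbf i}|\le p\le1$, then
$$\operatorname{Var}\sum_{\mathbf i\in I}\eta_{\mathbf i}\le Cn\Big(p+\sum_{\mathbf j\ne\mathbf 0}\min(p,\varphi(|\mathbf j|))\Big)\le Cnp^{1-\gamma}.\tag{10}$$

The other two concern a Poisson process $\Pi$ with $\sigma$-finite intensity $\mathfrak m$. The Mecke formula [10, Chapter 4] computes the expectation of a sum over distinct points of $\Pi$ by adding those points to $\Pi$ and integrating each against $\mathfrak m$. The Poincaré inequality [10, Chapter 18] states that, for square integrable $\Phi(\Pi)$,
$$\operatorname{Var}\Phi(\Pi)\le\int E\big(\Phi(\Pi\cup\{z\})-\Phi(\Pi)\big)^2\,\mathfrak m(dz).\tag{11}$$

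*Proof of Lemma 1.* Write $P^0=P(\cdot\mid A_{\mathbf 0}=1)$, $p_l=p_l(a_n)$ and $p_1=\phi$. Since $\varphi(t)=o(t^{-N/\gamma})$, we can choose $r\to\infty$ with $r^N=o(\phi^{-\gamma})$ and $\varphi(r)=o(\phi)$. By (2), with $E=\{\mathbf 0\}$,
$$P^0\big(\text{some }\mathbf j\text{ with }r<|\mathbf j|\le2R\text{ is active}\big)\le CR^N\phi+\varphi(r)/\phi\to0 .$$
For large $n$ we have $2r\le R$. Outside the displayed event, the active sites within distance $r$ of $\mathbf 0$ therefore form an island.

For $\rho\ge1$, let $N_\rho$ count the active sites within distance $\rho$ of $\mathbf 0$. Counting subsets gives
$$\phi\,E^0\binom{N_\rho-1}{l-1}\le C_l\,\rho^{N(l-1)}p_l.\tag{12}$$
Also $p_{l+l'}\ge p_lp_{l'}$, as one sees by translating one of two sets of sites to infinity and using (2).

Suppose that $k\ge2$ and $P^0(N_\rho\ge k)\ge c$ along a subsequence. By (12), $p_j\ge c\phi\rho^{-N(j-1)}$ for $j\le k$. Split $l$ into $b=\lceil l/k\rceil$ parts of size at most $k$. This gives $p_l\ge c_l\phi^b\rho^{-N(l-b)}$. Comparison with (1) yields, along the subsequence,
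$$\rho^N\ge c_l\,\phi^{-\lambda_{k,l}}\qquad\text{for every }l\ge2 .$$
For $\rho=r$ and $k=\kappa+1<\infty$ this is impossible, since some $\lambda_{k,l}\ge\gamma$. That proves (a). For $\rho=\phi^{-\lambda/N}$ with $\lambda<\lambda_k$ it is again impossible, which proves (c).

For (b), choose $l$ with $v_l\ge(\lambda_\infty-\varepsilon/2)(l-1)$, and put $\Lambda=\phi^{-(\gamma-\lambda_\infty)-\varepsilon}$. By (12) and (1),
$$P^0(N_r>\Lambda)\le C(r^N/\Lambda)^{l-1}\phi^{v_l}\le C\phi^{\varepsilon(l-1)/2}\to0 .\qquad∎$$

*Proof of Lemma 2.* Take $\mu=k_1g_2^2-k_2g_1^2$. The right side of the inequality is linear in $(m,j)$. By (3), it equals $g_1^2$ at $(k_1,j_1)$ and $g_2^2$ at $(k_2,j_2)$.

These two vectors form a basis of $\mathbb Z^2$. Write $(m,j)=t_1(k_1,j_1)+t_2(k_2,j_2)$ with integers $t_1,t_2$. The claim becomes
$$(t_2g_2-t_1g_1)^2\ge t_1g_1^2+t_2g_2^2 .$$
Since $1\le m<k_1+k_2$, exactly one of $t_1,t_2$ is positive. If $t_1\ge1$ and $t_2\le0$, the left side is at least $t_1^2g_1^2$ and the right side is at most $t_1g_1^2$. The other case is symmetric. ∎

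*Proof of Lemma 3.* We derive a differential equation for a characteristic function, in the manner of Tikhomirov [17] and Bolthausen [3]. Only the selected part of the sum is varied.

If $\mathbf i\in\mathcal C\cap I$ for a selected island $\mathcal C$, put $Q_{\mathbf i}=Q(\mathcal C)$ and $\tau_{\mathbf i}=Q(\mathcal C)/|\mathcal C\cap I|$. Otherwise let both be zero. These variables are determined by the sites within distance $2R$ of $\mathbf i$. They vanish outside $J$, and $|\tau_{\mathbf i}|\le\min(\bar Q,C)A_{\mathbf i}$. Put
$$T=\sum_{\mathbf i}\tau_{\mathbf i},\qquad\Gamma=\sum_{\mathbf i}\tau_{\mathbf i}Q_{\mathbf i}=\sum_{\mathrm{selected}}Q(\mathcal C)^2,$$
so that $E\Gamma=s^2$. Since $R^N\asymp\phi^{-1/2}$, $\varphi(t)\le Ct^{-5N}$ and $EA_{\mathbf 0}A_{\mathbf j}\le\phi^2+\varphi(|\mathbf j|)$,
$$R^N\phi^2+R^{-3N}+\sum_{R<|\mathbf j|\le8R}EA_{\mathbf 0}A_{\mathbf j}\le C\phi^{3/2}.\tag{13}$$

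We first bound $\operatorname{Var}\Gamma$. The summands $\tau_{\mathbf i}Q_{\mathbf i}$ are nonnegative, and their squares are at most $C\bar Q^3$.

- Two sites at distance at most $R$ with nonzero summands lie in the same island. Pairs at such distances contribute at most $E\sum Q(\mathcal C)^4\le\bar Q^2s^2$.
- Pairs at distance in $(R,8R]$ contribute at most $C\bar Q^3|J|\phi^{3/2}$, by (13).
- By the covariance inequality, the other pairs contribute at most $C\bar Q^3|J|R^N\sum_{|\mathbf j|>8R}\varphi(|\mathbf j|/2)\le C\bar Q^3|J|\phi^{3/2}$.

Hence $\operatorname{Var}\Gamma=O(\bar Q^2s^2)=o(s^4)$.

Fix $z\in\mathbb R$ and write $e(a)=\exp(\mathrm iza/s)$. For $0\le\theta\le1$, put
$$W_\theta=S(y)-T+\theta(T-ET)=\sum_{\mathbf j\in I}\eta_{\mathbf j}-\theta ET,\qquad\eta_{\mathbf j}=\xi_{\mathbf j}-(1-\theta)\tau_{\mathbf j}.$$
Then $|\eta_{\mathbf j}|\le CA_{\mathbf j}$. The function $\psi(\theta)=Ee(W_\theta)$ satisfies
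$$\psi'(\theta)=\frac{\mathrm iz}{s}\sum_{\mathbf i\in J}E\big[(\tau_{\mathbf i}-E\tau_{\mathbf i})\,e(W_\theta)\big].$$

Fix $\mathbf i$, and let $W^r$ be $W_\theta$ with the terms $\eta_{\mathbf j}$, $|\mathbf j-\mathbf i|\le r$, removed. It is constant for large $r$. For $r\ge8R$, the difference $e(W^r)-e(W^{2r})$ is bounded by $Cr^N/s$. It depends only on sites at distance at least $r/2$ from those that determine $\tau_{\mathbf i}$. Summing over $r=8R,16R,\dots$ gives
$$\big|E[(\tau_{\mathbf i}-E\tau_{\mathbf i})e(W^{8R})]\big|\le\frac{C\bar QR^N}{s}\sum_rr^N\varphi(r/2)\le\frac{C\bar Q\phi^{3/2}}{s}.$$
By (13), the same bound holds for $|E\tau_{\mathbf i}|\,E|e(W_\theta)-e(W^{8R})|$ and for $E|\tau_{\mathbf i}(e(W^R)-e(W^{8R}))|$.

There remains $E[\tau_{\mathbf i}(e(W_\theta)-e(W^R))]$. When $\tau_{\mathbf i}\ne0$, the active sites within distance $R$ of $\mathbf i$ are exactly those of its island. Thus $W_\theta-W^R=\theta Q_{\mathbf i}$, and
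$$e(W_\theta)-e(W^R)=\mathrm iz\theta Q_{\mathbf i}\,e(W_\theta)/s+O(Q_{\mathbf i}^2/s^2).$$
As $\sum|\tau_{\mathbf i}|Q_{\mathbf i}^2\le\bar Q\Gamma$, we obtain, uniformly in $\theta$,
$$\psi'(\theta)=-\frac{z^2\theta}{s^2}E[\Gamma e(W_\theta)]+O\Big(\frac{\bar Q}s+\frac{\bar Q|J|\phi^{3/2}}{s^2}\Big)=-z^2\theta\,\psi(\theta)+o(1).$$
Therefore $\psi(1)=e^{-z^2/2}\psi(0)+o(1)$ for every $z$.

Let $t'>t$, and let $\chi$ be a smooth function with $1_{[-t,t]}\le\chi\le1_{[-t',t']}$. Take $\mathcal N$ independent of the field. Fourier inversion and dominated convergence give
$$\sup_{a\in\mathbb R}\big|E\chi(W_1/s-a)-E\chi(W_0/s+\mathcal N-a)\big|\to0 .$$
Conditioning on $W_0$ bounds the second expectation by $P(|\mathcal N|\le t')$. Since $W_1=S(y)-ET$, the lemma follows on letting $t'\downarrow t$. ∎

*Proof of Lemma 4.* *Construction.* Choose $\bar u$ so small that the scheme is defined on $(0,\bar u)$ and $uk(u)\le1/2$ there. A *frame of depth $u$* is a set of $k(u)$ sites. Take a Poisson process of frames with intensity
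$$\frac{du}{k(u)}\sum_{\mathbf z\in\mathbb Z^N}\operatorname{Unif}\big\{k(u)\text{-subsets of }\mathbf z+\{1,\dots,L(u)\}^N\big\},\qquad0<u<\bar u .$$
Frames cover a given site at rate $du$. They cover $b$ given sites at rate at most
$$1\{b\le k(u)\}\,\big(k(u)/L(u)^N\big)^{b-1}du.\tag{14}$$

Each frame independently draws $(M,M_-)$. It declares $M_-$ of its sites *low* and $M-M_-$ others *high*, uniformly at random. We *retain* a frame if it meets no frame of smaller depth, as in Matérn's hard-core thinning [13]. Retained frames are disjoint, and a given frame is retained with probability at least $1-uk(u)\ge1/2$.

A low or high site of a retained frame of depth $u$ receives $\Theta_{\mathbf i}=u$. It also receives a variable $U_{\mathbf i}$, uniform on $(0,\alpha)$ if the site is low and on $(\alpha,1)$ if it is high. Every other site receives $\Theta_{\mathbf i}$ uniform on $(\bar u,\bar u+1)$ and $U_{\mathbf i}$ uniform on $(0,1)$. These draws, and those below, use independent randomness attached to each site.

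By the Mecke formula and (S2), $\Theta_{\mathbf i}$ has a density between $c$ and $1$ on $(0,\bar u)$. Since $E_uM_-=\alpha E_uM$, the variable $U_{\mathbf i}$ is uniform on $(0,1)$ and independent of $\Theta_{\mathbf i}$.

Let $G$ be the distribution function of $\Theta_{\mathbf i}$. Draw $X_{\mathbf i}$ from the conditional law of $X$ given $\phi_x(d(x,X))=G(\Theta_{\mathbf i})$, and put $Y_{\mathbf i}=(F^{X_{\mathbf i}})^{-1}(U_{\mathbf i})$. As $\phi_x(d(x,X))$ is uniform, this stationary field has the prescribed marginal law. Almost surely, $d(x,X_{\mathbf i})$ is a nondecreasing function of $\Theta_{\mathbf i}$. Hence $w_{\mathbf i}=w(\Theta_{\mathbf i})$ for a function $w$, and $\mathbf i$ is active exactly when $\Theta_{\mathbf i}\le u_n:=G^{-1}(\phi)\asymp\phi$.

*Local dependence.* Given the marked frames and all covariates, the responses are independent, with densities at most $f^{X_{\mathbf i}}/\min(\alpha,1-\alpha)$. This gives the bounded pair densities.

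It suffices to check (1) when $\phi_x(r)$ is small. If $l$ covariates lie within distance $r$ of $x$, their sites are partitioned among distinct frames of depth at most $C\phi_x(r)$. Suppose $k/L^N=O(u^\lambda)$ with $0\le\lambda\le1$. By (14) and the Mecke formula, a partition into $b$ blocks has probability $O(\phi_x(r)^{b+\lambda(l-b)})$.

The exponent is nondecreasing in $b$, and $b\ge\max(1,\lceil l/\bar k\rceil)$. If $\bar k=1$, then $b=l\ge1+v_l$. Otherwise (S1) and (S3) allow $\lambda=\max(0,\lambda_{\bar k,l})$, and the exponent is again at least $1+v_l$.

*Mixing.* Let $|E|\le|E'|$ and $t=\operatorname{dist}(E,E')\ge1$. Call a frame *long* if $L(u)>t/4$, and *short* otherwise. The depths of long frames form an initial interval, whose length we denote by $\pi(t)$.

Compute $Z'_E$ by the same construction with the long frames deleted. It depends only on the site randomness in $E$ and on short frames contained in $\{\operatorname{dist}(\cdot,E)<t/2\}$. The retention of a long frame depends only on long frames. Hence $Z_{E'}$ depends only on the site randomness in $E'$, the long frames, and short frames contained in $\{\operatorname{dist}(\cdot,E')<t/2\}$. So $Z'_E$ and $Z_{E'}$ are independent.

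The value at a site changes only if a long frame covers it or meets a frame that covers it. Therefore
$$P(Z'_E\ne Z_E)\le|E|\,\pi(t)\Big(1+\int_0^{\bar u}k(u)\,du\Big)\le C|E|\,\pi(t).$$
This proves (2) with $\varphi=C\pi$; for $t=0$ it suffices to take $C$ large. Finally, $\gamma(\delta+1)=N$ gives
$$\sum_tt^\delta\pi(t)\le C\int_0^{\bar u}L_0(u)^{\delta+1}du\le C\int_0^{\bar u}\frac{du}{u\log^{\delta+1}(1/u)}<\infty .$$
Thus the field belongs to $\mathcal D$.

*Proof of* (a). Write $S(y)=S'+S''(y)$, where
$$S'=\sum_{\mathbf i\in I}w_{\mathbf i}(1\{U_{\mathbf i}\le\alpha\}-\alpha).$$
Given the unmarked frames, the retained frames make independent centred contributions to $S'$. A frame contained in $I$ contributes $w(u)(M_--\alpha M)$.

Within any frame, the variables $1\{\text{low}\}-\alpha1\{\text{low or high}\}$ are exchangeable and bounded by $1$, and their total is also bounded by $1$. Their pairwise covariance is therefore at most $1/(k(k-1))$, and a sum of $r\ge1$ of them has second moment at most $2r$. Only $CL(u)n^{1-1/N}$ sites of $I$ can belong to a frame of depth $u$ that leaves $I$. Such frames thus contribute at most
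$$Cn^{1-1/N}\int_0^{u_n}L(u)\,du\le Cn\phi\,(n\phi^\gamma)^{-1/N}=o(n\phi)\tag{15}$$
to $\operatorname{Var}S'$. Altogether, $\operatorname{Var}S'\le Cn\phi e_n$, and $e_n=O(1)$.

Put $\omega=|y-q|+B_n$. By (6) and $H_1$, at an active site,
$$E\big(|H_{\mathbf i}(y)-1\{U_{\mathbf i}\le\alpha\}|\ \big|\ X_{\mathbf i}\big)\le C\omega .$$
Conditioning further on the site being low or high changes only the constant. Given the marked frames, the summands of $S''(y)$ are independent. Their conditional second moments, and the moduli of their conditional means $\mu_{\mathbf i}$, are at most $C\omega A_{\mathbf i}$. Hence
$$\operatorname{Var}S''(y)\le Cn\phi\,\omega+\operatorname{Var}\sum_{\mathbf i\in I}\mu_{\mathbf i}.\tag{16}$$
Each $\mu_{\mathbf i}$ is a function of $(\Theta_{\mathbf i},U_{\mathbf i})$, and so almost surely of $Z_{\mathbf i}$. By (10), the last variance is at most $Cn\phi^{1-\gamma}\omega^2$.

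Let $\rho_n=B_n+\sqrt{e_n/(n\phi)}+1/(n\phi)$ and $y=q\pm t\rho_n$, with $t$ large and fixed. By (8), $\pm ES(y)\ge ctn\phi\rho_n$ for large $n$. Thus
$$\frac{\operatorname{Var}S(y)}{(ES(y))^2}\le C\Big(\frac1{t^2}+\frac1t+\frac1{n\phi^{1+\gamma}}\Big).$$
The last term tends to zero by $H_3$. Chebyshev's inequality and (4) prove (a).

*Proof of* (b). Now $k$ is constant. Let $\Phi=\sum_{\mathbf i\in I}\eta_{\mathbf i}$, where $|\eta_{\mathbf i}|\le1$ and $\eta_{\mathbf i}$ is determined by the retained marked frame covering $\mathbf i$. Assume that $\eta_{\mathbf i}=0$ unless there is such a frame of depth at most $u_n$.

Adding one frame removes at most $k$ retained frames, so it changes $\Phi$ by at most $C$. It has no effect unless its depth is at most $u_n$ and it meets $I$ or a frame that meets $I$. The expected intensity of such additions is at most $Cn\phi$. By (11),
$$\operatorname{Var}\Phi\le Cn\phi.\tag{17}$$

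By (8), there is $q_n=q+O(B_n)$ with $F_n(q_n)=\alpha$. For fixed $t$, put $y=q_n+t/(f\sqrt{\nu_n})$. Then $ES(y)=(t+o(1))\Sigma$. By (16) and (17), $\operatorname{Var}S''(y)\le Cn\phi(\omega+\omega^2)=o(\Sigma^2)$. Hence
$$S(y)/\Sigma=S'/\Sigma+t+o_P(1).$$

By (15), we may discard from $S'$ the frames that leave $I$. Given the unmarked frames, the remaining terms are independent, centred and bounded. Their total conditional variance is $\sigma^2(EM/k)\Phi+o_P(n\phi)$, where $\eta_{\mathbf i}=w(u)^2$ if $\mathbf i$ lies in a retained frame of depth $u$, and $\eta_{\mathbf i}=0$ otherwise.

We have $(EM/k)E\Phi=nEw_{\mathbf 0}^2=\Sigma^2$. By (17), the conditional variance divided by $\Sigma^2$ tends to $\sigma^2$ in probability. Lindeberg's theorem, applied conditionally, gives $S'/\Sigma\to\sigma\mathcal N$ in distribution. By (4), for every $t\ne0$,
$$P\big(f\sqrt{\nu_n}(\widehat q-q_n)\le t\big)\to P(\sigma\mathcal N\le t).\qquad∎$$
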